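# Pre-Leontief constraints that cannot be split

Claude

*Autonomous unpublished manuscript*

## Introduction

Tamir [11] proved that the nonempty feasible regions of a continuous pre-Leontief function have least elements, and obtained a converse for separable functions. His results extend the linear theory of Cottle and Veinott [3]. A linear pre-Leontief inequality has a further property: by naming its partial sums, which play the role of intermediate goods, one can replace it by pre-Leontief inequalities in at most three variables each. It is natural to ask whether every nonlinear model with least elements can likewise be assembled from small parts, or from separable ones.

We show that it cannot. For every $n\ge5$ there is a single $C^\infty$ pre-Leontief inequality in $n+1$ variables whose region is not the projection of any finite system of pre-Leontief inequalities in at most $n$ variables each. The new inequalities may be discontinuous, may use any finite number of auxiliary variables, and may depend on one another cyclically. The conclusion stands even if we also admit pre-Leontief inequalities of any length that are concave, or real analytic, or continuous and separable. It holds for $n=2$ as well. The cases $n=3,4$ are not settled here.

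The closest earlier results point the other way. Bodirsky and Mamino [1] showed that three variables per constraint suffice for all rational piecewise linear sets closed under minimum. For sublattices two suffice (Topkis [12]). Kolmogorov's theorem [7] splits any continuous constraint on a cube, but its parts need not preserve least elements. Hrubeš [5] asked whether every isotone function is a composition of isotone functions of two variables. Hrubeš and Pudlák [6] gave such a reduction for circuits with Boolean inputs, at a cost growing with the number of inputs. Compositions correspond to systems without cycles, so a negative answer to that question is a by-product of our result. Cyclic systems call for an argument of their own: by Theorem 3, no finite or countable example can rule them out.

**Definition:** A real function on a nonnegative orthant is *pre-Leontief* if it is nonincreasing in every variable except possibly one, called its *head*. A vector function is pre-Leontief if its components are. A set is *min-closed* if it contains the componentwise minimum $x\wedge y$ of any two of its points.

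The following is Theorem 2 of [11], together with the observation on which its proof rests.

**Theorem 1** (Tamir): If $f$ is pre-Leontief and $a\ge0$, then $X^+_{q,a}=\{x\mid f(x)+q\ge0,\ x\ge a\}$ is min-closed. If $f$ is also continuous and this set is nonempty, it has a least element.

Conversely, if every nonempty $S\cap\{x\mid x\ge a\}$ has a least element, then $S$ is min-closed (take $a=x\wedge y$). We therefore allow arbitrary min-closed sets as parts.

**Definition:** A *constraint* on $w\in R^s$ is a condition $(w_v)_{v\in V}\in C$, where $V\subseteq\{1,\dots,s\}$ and $C\subseteq R^V$ is min-closed. A finite system of constraints *represents* $E\subseteq R^N$ if $E$ is the projection of its solution set on the first $N$ coordinates. It is an *$n$-representation* if each constraint is of one of the following kinds:

(a) $|V|\le n$;

(b) $C$ is convex;

(c) $C=\{w\in R^V_+\mid g(w)\ge0\}$, where $g$ is pre-Leontief, continuous and separable, i.e. $g(w)=\sum_v g_v(w_v)$;

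(d) $C=\{w\in R^V_+\mid g(w)\ge0\}$, where $g$ is pre-Leontief on $R^V_+$ and real analytic on a neighborhood of it.

For a nonempty bounded set $P\subset R^n$ put

$$F_P(x)=\inf_{b\in P}\ \max_j\,(x_j-b_j),\qquad E_P=\{(x,z)\in R^{n+1}_+\mid z\ge F_P(x)\}.$$

The function $F_P$ is isotone and Lipschitz, and $F_P(x+te)=F_P(x)+t$, where $e=(1,\dots,1)$. Our main result is the following.

**Theorem 2:** Let $n\ge5$.

(1) There is a countable set $P\subset[0,1]^n$ such that $E_P$ has no $n$-representation. The set $E_P$ is the region of a single $C^\infty$ pre-Leontief inequality.

(2) For every $s$ there is a finite set $P\subset[0,1]^n$, so that $F_P$ is piecewise linear, such that every $n$-representation of $E_P$ has more than $s$ variables.

## Representations with Auxiliary Variables

We begin by showing how much auxiliary variables can do.

**Theorem 3:** Every countable min-closed set $S\subset R^N$ is represented by a system with $N$ auxiliary variables and two variables per constraint.

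**Proof:**

Every countable linear order embeds in $R$. Hence for each $k$ there is an injection $\tau_k:S\to R$ such that $p_k<p'_k$ implies $\tau_k(p)<\tau_k(p')$. Introduce variables $y_1,\dots,y_N$ and require

$$(y_k,x_k)\in\{(\tau_k(p),p_k)\mid p\in S\},\qquad (y_k,x_j)\in\{(\tau_k(p),\xi)\mid p\in S,\ \xi\le p_j\}\quad(j\ne k).$$

All these sets are min-closed. If $x\in S$, then $y_k=\tau_k(x)$ gives a solution. Conversely, a solution supplies points $p^k\in S$ with $p^k\ge x$ and $p^k_k=x_k$. Thus $x=p^1\wedge\dots\wedge p^N\in S$. ∎

A lower bound must therefore use uncountably many points. We obtain them by translating a finite configuration along the diagonal.

**Definition:** A *frame* is a nonempty finite set $P\subset R^n$ together with a family of $n$-tuples $(b^1,\dots,b^n)$ of its points, called *cells*, such that for every cell

(F1) $b^j_j<b^i_j$ whenever $i\ne j$;

(F2) no $b\in P$ satisfies $b_j>b^j_j$ for all $j$.

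The *corner* of the cell is $b^1\wedge\dots\wedge b^n=(b^1_1,\dots,b^n_n)$. A function is *regular* on a cell if it is either constant or injective on the $n$ points of the cell. A frame is *$s$-selective* if any $s$ functions on $P$ are simultaneously regular on some cell.

Cells are essentially the primitive sets of Scarf [10], with ties permitted. The word "selective" is borrowed from Nešetřil and Rödl [8].

**Lemma 4:** Let $n\ge2$ and let $P\subset R^n$ be an $s$-selective frame. Suppose that $E\subseteq R^{n+1}$ satisfies

$$(b+te,\,t)\in E\qquad\text{for all } b\in P,\ 0\le t\le1,\tag{1}$$

$$(a+te,\,t')\notin E\qquad\text{for all corners } a,\ 0\le t'<t\le1.\tag{2}$$

Then $E$ has no $n$-representation with at most $s$ variables.

**Proof:**

Suppose it has one. Adding unused variables, assume that there are exactly $s$, the first $n+1$ being $(x,z)$. The solution set is min-closed.

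Fix $t\in[0,1]$. By (1), for each $b\in P$ we can choose a solution $w(b,t)$ extending $(b+te,t)$. Choose a cell $(b^1,\dots,b^n)$ on which all $s$ functions $b\mapsto w_v(b,t)$ are regular, and let $a$ be its corner. Put

$$u^j=w(b^j,t),\qquad u=u^1\wedge\dots\wedge u^n .$$

Then $u$ is a solution extending $(a+te,t)$.

Let $A$ be the set of variables that are constant on the cell. It contains $z$ and, by (F1), none of $x_1,\dots,x_n$. For $v\notin A$, regularity gives exactly one index $j(v)$ with $u^{j(v)}_v=u_v$. Choose a rational $\delta>0$ such that

$$u^j_v\ge u_v+2\delta\qquad\text{for all } v\notin A,\ j\ne j(v).\tag{3}$$

Make $\delta$ so small that, in addition, every constraint of kind (c) or (d) with $g(u)>0$ holds at all points of $R^V_+$ within distance $\delta$ of $u$. Distances are taken in the maximum norm.

Attach to $t$ the following data: the cell, the set $A$, the indices $j(v)$, the number $\delta$, the set $\{v\mid u_v=0\}$, and the set of constraints of kind (c) or (d) with $g(u)=0$. There are only countably many possible data, and $R^s$ is covered by countably many cubes of side $\delta$. Since $[0,1]$ is uncountable, there are $\bar t<t$ with the same data whose vectors $\bar u$ and $u$ are within distance $\delta$. Write $\bar u^j=w(b^j,\bar t)$, and define

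$$w^*_v=\min(u_v,\bar u_v)\quad(v\in A),\qquad w^*_v=u_v\quad(v\notin A).$$

The vector $w^*$ extends $(a+te,\bar t)$. We show that it satisfies every constraint, which contradicts (2).

Consider a constraint $(V,C)$, and restrict all vectors to $V$. If $V\cap A=\emptyset$, then $w^*=u\in C$. Otherwise it is enough to find $r\in C$ with

$$r_v=\bar u_v\quad(v\in V\cap A),\qquad r_v\ge u_v\quad(v\in V\setminus A),\tag{4}$$

because then $w^*=u\wedge r\in C$.

For kind (a), $V\setminus A$ has at most $n-1$ elements. So some index $j$ differs from every $j(v)$ with $v\in V\setminus A$. By (3), applied at $\bar t$, the vector $r=\bar u^j$ satisfies (4).

For kind (b), take $r=(\bar u^1+\bar u^2)/2$. For $v\notin A$ we have $r_v\ge\bar u_v+\delta\ge u_v$, so (4) holds.

For kinds (c) and (d), first suppose that $g(u)>0$. Then $w^*\in C$ by the choice of $\delta$. Next suppose that the head is not in $A$. Then $w^*\le u$ with equality at the head, so $g(w^*)\ge g(u)\ge0$. There remains the case in which the head is in $A$ and $g(u)=g(\bar u)=0$. Here $\bar u^j\ge\bar u$ with equality at the head, and $g(\bar u^j)\ge0$. Consequently

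$$g\ \text{ vanishes on each box }\ \{w\mid\bar u\le w\le\bar u^j\}.\tag{5}$$

If $g$ is separable, (5) gives $g_v(\bar u^j_v)=g_v(\bar u_v)$ for all $v$ and $j$. The componentwise maximum $r$ of $\bar u^1$ and $\bar u^2$ therefore has $g(r)=0$, and it satisfies (4).

If $g$ is analytic, let

$$M=\{v\in V\setminus A\mid\bar u_v>0\},\qquad M_1=\{v\in M\mid j(v)\ne1\},\qquad M_2=M\setminus M_1 .$$

Put $h(d)=g(\bar u+d)$ for vectors $d\ge-\bar u$ supported on $M$. This function is analytic and nonincreasing. For $i=1,2$, by (5) with $j=i$, it vanishes at all small $d\ge0$ supported on $M_i$. By analyticity it vanishes at every $d$ in its domain that is supported on $M_i$.

Now let $d^1\ge0$ be supported on $M_1$, and let $d^2$, with $-\bar u\le d^2\le0$, be supported on $M_2$. Then

$$0=h(d^1)\le h(d^1+d^2)\le h(d^2)=0 .$$

These vectors $d^1+d^2$ fill a set with nonempty interior in $R^M$, so $h$ vanishes identically. Take $d_v=u_v-\bar u_v$ on $M$ and $r=\bar u+d$. On the rest of $V\setminus A$ both $u_v$ and $\bar u_v$ are zero. Thus $r\in C$ and (4) holds. ∎

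**Example 1:** Let $n=2$ and $P=\{(0,1),(1,0)\}$, with its one cell. Every function on two points is regular, so $P$ is $s$-selective for all $s$. By Lemma 4, the set

$$\{(x_1,x_2,z)\in R^3_+\mid z\ge\min(x_1,x_2)\}$$

has no 2-representation. In particular, this piecewise linear region is not a projection of the region of any polynomial pre-Leontief function, nor of any continuous separable one.

## A Construction of Selective Frames

For larger $n$, a function can agree on part of a cell without being constant on it. We must build frames in which $s$ functions cannot spoil every cell in this way.

A related result for colorings with a bounded number of colors is the theorem of Chen, Pach, Szegedy and Tardos [2] on axis-parallel rectangles. Our use of cells along the branches of a tree, alongside copies of a smaller configuration, follows an idea of Pach, Tardos and Tóth [9]. We recall the device of attaching a new stage to each suitable subset of an old one from an explicit proof of the theorem of [2] by G. Damásdi. Here the functions may take any number of values, and each of the $n$ coordinates must be attained by a different point.

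Call a function on a grid $I\times K$ *canonical* if it is constant, or injective, or an injective function of $i\in I$ alone, or an injective function of $k\in K$ alone.

**Lemma 5:** For all $r$ and $l$ there is an $N$ such that any $r$ functions on an $N\times N$ grid are simultaneously canonical on some $l\times l$ subgrid.

**Proof:**

The theorem of Erdős and Rado [4] states the following. If $N$ is large enough and $\varphi$ is any function on the pairs $i<k$ from $\{1,\dots,N\}$, then there is a set of $2l$ integers on whose pairs $\varphi$ is constant, or injective, or an injective function of $i$ alone, or of $k$ alone. Take $I$ and $K$ to be the lower and upper halves of this set. This settles $r=1$. A canonical function remains canonical on subgrids, so the general case follows by iteration. ∎

**Lemma 6:** Let $n\ge5$, and let $T$ be a finite rooted tree with its root at level 1 and all its leaves at level $n$. There are integer functions $Y_1,\dots,Y_n$ on $T$ such that

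(i) $Y_2=-Y_1$ and $Y_4=-Y_3$, and these four functions are injective.

Moreover, for every branch $\sigma_1,\dots,\sigma_n$ from the root to a leaf:

(ii) $Y_j(\sigma_j)<Y_j(\sigma_i)$ for $i\ne j$, and $Y_n$ is injective on the branch;

(iii) every node $\tau$ off the branch satisfies $Y_j(\tau)<Y_j(\sigma_j)$ for some $j$, or $Y_n(\tau)=Y_n(\sigma_n)$.

**Proof:**

Let $\nu$ number the nodes in depth-first order, each node before its descendants. For $j\le n-2$ let $L_j$ be the set of nodes at level $j$. Let $L_{n-1}$ consist of the nodes at levels $n-1$ and $n$.

For $j<n$ choose an injective $Y_j$ that takes its smallest values on $L_j$ and increases with $\nu$ there. Since $L_1,\dots,L_4$ are disjoint, this can be done with $Y_2=-Y_1$ and $Y_4=-Y_3$. Put $Y_n(\tau)=-2\nu(\tau)$ if $\tau$ is not a leaf. Give each leaf the value of its parent minus one. Then (i) and (ii) hold.

For (iii), let $\tau'$ be the parent of $\tau$ if $\tau$ is a leaf, and let $\tau'=\tau$ otherwise. Let $i\le n-1$ be the level of $\tau'$. There are three cases.

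- If $\tau'=\sigma_i$, then $\tau$ is a sibling of $\sigma_n$, and $Y_n(\tau)=Y_n(\sigma_n)$.
- If $\nu(\tau')<\nu(\sigma_i)$, then $\tau\in L_i$ and $\nu(\tau)<\nu(\sigma_i)$. Hence $Y_i(\tau)<Y_i(\sigma_i)$.
- If $\nu(\tau')>\nu(\sigma_i)$, then $\tau'$ follows all descendants of $\sigma_i$. Hence $Y_n(\tau)\le-2\nu(\sigma_{n-1})-2<Y_n(\sigma_n)$. ∎

**Theorem 7:** For every $n\ge5$ and every $s$ there is an $s$-selective frame in $R^n$.

**Proof:**

We prove a stronger statement. A *profile* is a list $(s_1,\dots,s_c)$ of nonnegative integers. A *labelling* of a frame with this profile is a partition of its points into $c$ classes, possibly empty, together with $s_i$ functions on the $i$-th class. A cell is *good* if it lies in one class and all the functions of that class are regular on it.

We claim that for each profile there is a frame in which every labelling with that profile has a good cell, and which also satisfies

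(F3) coordinates 3 and 4 are injective and order the points oppositely;

(F4) coordinate $n$ is injective on each cell.

The theorem is the case $c=1$.

Put $W(0)=1$ and $W(s)=1+(n-1)sW(s-1)$. We use induction on $\sum_iW(s_i)$. For the empty profile take one point and no cells; there are no labellings to consider.

Otherwise replace the entry $s_1$ by $(n-1)s_1$ entries equal to $s_1-1$. If $s_1=0$, this just deletes it. The sum drops by one. Let $Q$ be a frame for this *reduced profile*, and let $m=|Q|$.

**Step 1: The points.** Set $N_{n+1}=2$. For $j=n,\dots,1$, use Lemma 5 to choose $N_j$ so that any $s_1+1$ functions on an $N_j\times N_j$ grid are canonical on a square subgrid of side $mN_{j+1}$.

Let $G_1=\{1,\dots,mN_1\}^2$, and call its elements *sites*. A *stage of level $j$*, where $1\le j\le n$, is a sequence $G_1\supseteq\dots\supseteq G_j$ of square subgrids, $G_i$ having side $mN_i$. Under extension the stages form a tree. Take functions $Y_1,\dots,Y_n$ for this tree from Lemma 6.

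Consider a stage $\sigma$ ending in $G_j=I\times K$. Cut each of $I$ and $K$ into $N_j$ runs of $m$ successive elements. For each pair consisting of an $I$-run and a $K$-run, make a new copy of $Q$, called a *block* of $\sigma$. Number the blocks of $\sigma$ by distinct integers $\beta$.

In a block, assign the copy of $q\in Q$ to a site $(i,k)$ as follows. The rank of $i$ in the $I$-run is the rank of $q_3$ among the third coordinates of $Q$. The rank of $k$ in the $K$-run is the rank of $q_n$ among the distinct $n$-th coordinates of $Q$. By (F3), a stage has at most one point at each site.

Let $P$ consist of the points of all blocks of all stages. To the copy of $q$ in block $\beta$ of stage $\sigma$, at site $(i,k)$, assign these keys:

| coordinate | key |
|---|---|
| $1$ | $(Y_1(\sigma),\ \beta,\ q_1)$ |
| $2$ | $(Y_2(\sigma),\ -\beta,\ q_2)$ |
| $3$ | $(i,\ k,\ Y_3(\sigma))$ |
| $4$ | $(-i,\ -k,\ Y_4(\sigma))$ |
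| $l$, for $5\le l<n$ | $(Y_l(\sigma),\ q_l)$ |
| $n$ | $(k,\ Y_n(\sigma))$ |

In each coordinate order the keys lexicographically and replace them by their ranks, equal keys receiving equal ranks. This places $P$ in $R^n$, and (F3) holds.

**Step 2: The cells.** There are two kinds.

First, take the copies of the cells of $Q$ in every block. Within a block all coordinate comparisons, including ties, are the same as in $Q$. Hence (F1) and (F4) hold. Suppose that a point exceeds the corner of such a cell in every coordinate. By Lemma 6(i), coordinates 1 and 2 force it to belong to the same stage and the same block. This is impossible by (F2) for $Q$.

Second, take any branch $\sigma_1,\dots,\sigma_n$ and any site at which each $\sigma_j$ has a point $p^j$. Declare $(p^1,\dots,p^n)$ a cell. Lemma 6(ii) gives (F1) and (F4). Suppose that a point $p$, of stage $\tau$, exceeds the corner in every coordinate. Coordinates 3 and 4 force it to lie at the same site. If $\tau=\sigma_j$, then $p=p^j$, which does not exceed the corner in coordinate $j$. If $\tau$ is off the branch, Lemma 6(iii) gives either $p_j<p^j_j$ for some $j$, or $p_n=p^n_n$. Thus (F2) holds.

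**Step 3: Finding a good cell.** Suppose that some labelling of $P$ with profile $(s_1,\dots,s_c)$ has no good cell. Let $\varphi_1,\dots,\varphi_{s_1}$ be the functions on its first class.

We construct square grids $G_1\supseteq\dots\supseteq G_{n+1}$, with $G_j$ of side $mN_j$, such that for each $j\le n$:

- at every site $\gamma\in G_{j+1}$, the stage $\sigma_j=(G_1,\dots,G_j)$ has a point $p^j(\gamma)$ in the first class;
- $\varphi_v(p^j(\gamma))\ne\varphi_v(p^i(\gamma))$ for all $v$, all $i<j$ and all $\gamma\in G_{j+1}$;
- each function $\gamma\mapsto\varphi_v(p^j(\gamma))$ is canonical on $G_{j+1}$.

Assume that $G_1,\dots,G_j$ have been found. Call a point $p$ of $\sigma_j$, at site $\gamma$, *fresh* if it is in the first class and $\varphi_v(p)\ne\varphi_v(p^i(\gamma))$ for all $v$ and all $i<j$. We show that every block of $\sigma_j$ contains a fresh point.

Suppose that some block does not. Each of its points $p$ in the first class then satisfies

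$$\varphi_v(p)=\varphi_v(p^i(\gamma))\tag{6}$$

for some pair $(i,v)$, where $\gamma$ is the site of $p$. Choose one such pair for each point, and split the first class of the block accordingly. There are at most $(n-1)s_1$ new classes. Give the class $(i,v)$ the $s_1-1$ functions other than $\varphi_v$, and retain the remaining classes with their functions. This labels a copy of $Q$ with the reduced profile, so that labelling has a good cell.

If the cell lies in a retained class, it is good for the original labelling. Suppose it lies in the class $(i,v)$. By (F3) and (F4) for $Q$, its sites differ pairwise in both indices. The right side of (6) is a canonical function of the site, since $G_j\subseteq G_{i+1}$. It is therefore constant or injective on these sites. So $\varphi_v$ is also regular on the cell, and the cell is again good for the original labelling. Both cases contradict our assumption.

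Now choose a fresh point in every block of $\sigma_j$. On the $N_j\times N_j$ array of blocks consider $s_1+1$ functions: the values $\varphi_v$ at the chosen point, and the element of $Q$ of which that point is a copy. They are all canonical on a square subarray of side $mN_{j+1}>m$. The last function takes at most $m$ values, so it is constant there. Hence the sites of the chosen points in this subarray form a square subgrid $G_{j+1}$ of $G_j$. It has the three required properties.

Finally take any $\gamma\in G_{n+1}$. The points $p^1(\gamma),\dots,p^n(\gamma)$ form a cell of the second kind. It lies in the first class, and every $\varphi_v$ is injective on it. It is therefore good, a contradiction. ∎

## Regions That Cannot Be Split

**Proof of Theorem 2:**

For each $s\ge1$ take an $s$-selective frame $P_s$ from Theorem 7. Strictly increasing changes of the individual coordinates preserve frames and selectivity. We may thus assume that

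$$P_s\subset(2^{-s},\,2^{1-s})\times(1-2^{1-s},\,1-2^{-s})\times(0,1)^{n-2}.$$

Let $P=\bigcup_sP_s$, and let $a$ be a corner of $P_s$. No point of $P$ exceeds $a$ in every coordinate. For points of $P_s$ this is (F2). Points of $P_{s'}$ with $s'>s$ fail in the first coordinate, and those with $s'<s$ fail in the second.

Hence $F_P(a)\ge0$, while $F_P(b)\le0$ for all $b\in P$. Since $F_P(x+te)=F_P(x)+t$, the set $E_P$ satisfies conditions (1) and (2) of Lemma 4 for every frame $P_s$. So it has no $n$-representation with any finite number of variables. The same argument with $P=P_s$ proves the second part of the theorem.

It remains to describe $E_P$ by a smooth inequality. Let $\theta(t)=\exp(-1/t)$ for $t>0$, and $\theta(t)=0$ otherwise. Enumerate the rational points $(r^i,c_i)\in R^n\times R$ with $c_i<F_P(r^i)$, and put

$$g(x,z)=-\sum_{i\ge1}2^{-i}\,\theta(c_i-z)\prod_{j=1}^n\theta(x_j-r^i_j).$$

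Since $\theta$ and each of its derivatives are bounded, $g$ is $C^\infty$. It is nonincreasing in $x$, and so is pre-Leontief. As $F_P$ is continuous and isotone, $g(x,z)<0$ exactly when $z<F_P(x)$. ∎

The last construction also applies to Example 1. Note too that $f(x,z)=(x_1,\dots,x_n,g(x,z))$ is a Z-function in the sense of [11], with $X^+_{0,0}=E_P$. Thus the phenomenon already occurs for smooth Z-functions.

**Corollary 8:**

(1) There is no finite list of min-closed sets whose use as constraints suffices to represent the regions of all $C^\infty$ Z-functions.

(2) Let $n\ge5$ and let $P$ be as in Theorem 2(1). Consider any finite system $y_v\ge H_v(x,y)$ in which each $H_v$ is isotone and depends on at most $n-1$ of the variables. Then it is impossible that, for every $x\in R^n_+$, the system has a least solution with $y_1=F_P(x)$. In particular, $F_P$ is not a composition of isotone functions of at most $n-1$ variables.

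**Proof:**

For (1), apply Theorem 2 with $n\ge5$ at least as large as the number of variables of every set in the list.

For (2), each inequality $y_v\ge H_v(x,y)$ defines a min-closed set in at most $n$ variables. Adding $x\ge0$, $z\ge0$ and $z\ge y_1$ would give an $n$-representation of $E_P$. A composition gives such a system, with one variable for each intermediate value. ∎

Part (1) shows that the finite basis theorem of [1] does not extend from piecewise linear to smooth constraints. We have not determined whether every pre-Leontief region in four variables has a 3-representation, or whether every one in five variables has a 4-representation.
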